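# A Short Convergence Proof for Constrained Optimal Consensus Under a Balanced Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the two projection-based algorithms of *Distributed Constrained Optimal Consensus Under a Directed Graph* and proves the convergence of both by one short argument. The optimal value of the projection subproblem is a lower bound on the optimal cost, and each iteration raises it by at least a fixed multiple of the squared residual. For smooth, strongly convex costs on a strongly connected balanced digraph, with large enough projection gains and an explicit restriction on the constant step size, this gives convergence to the optimum and an $O(1/k)$ rate for the averaged squared residuals. Smooth convex inequality constraints require either the boundedness assumption of the original paper or, for small enough steps, a strictly feasible point. Two exact examples show that the original step-size bounds need correction.

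## 1 INTRODUCTION

In constrained optimal consensus, agents with private costs and constraints seek a common minimizer by communicating with their neighbors. The paper *Distributed Constrained Optimal Consensus Under a Directed Graph*, cited below as (DCOC), solves this problem on balanced digraphs with a constant step size and relative state information. Its main result, Theorem 4.4, covers set, equality and inequality constraints. Its Theorem 3.6 covers set constraints alone. We know of no proofs of these results other than the original ones, and our purpose is to give a simpler one.

### 1.1 RELATED WORK

The ideas used here come from three lines of work.

**Consensus algorithms:** The algorithms belong to the proportional-integral family studied on balanced digraphs by Kia et al. (2015), and their treatment of constraints is motivated by Zhu et al. (2019). From (DCOC) we take the projected variable $\mu$ and the observation that the proportional and integral terms combine into an update driven by $\mu$. Up to sign and an additive constant, our lower bound also equals the Lyapunov function of (DCOC). The simplification comes from recognizing it as an optimal value.

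**Values of subproblems:** The value of a linearized and regularized subproblem is a classical merit function (Fukushima, 1992; Patrinos & Bemporad, 2013). Its role as a dual lower bound is familiar from generalized conditional gradient methods (Bach, 2015).

**Convergence without multipliers:** Boyle & Dykstra (1986) proved convergence of Dykstra's algorithm without assuming that a dual solution exists, and Pang (2018) extended this to a distributed setting. Our last step uses their idea of selecting times at which the residual is small enough to offset the growth of the dual variables.

### 1.2 CONTRIBUTION

**Case with general constraints:** Theorem 4.3 gives the conclusions of Theorem 4.4 of (DCOC), including the ergodic rate, with Slater's condition weakened to feasibility. The original proof splits its Lyapunov function in two, expands each difference by mean-value theorems for generalized Hessians, and then cancels or estimates the cross terms. Here, two consecutive subproblems differ by an *affine* function, so we only need its value at one point and its slope. The whole argument is in Appendix A.2. It also shows that, under Slater's condition and for small steps, the boundedness assumption of (DCOC) holds automatically (Proposition 4.4).

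**Case with set constraints:** Theorem 3.1 is a special case and needs no separate analysis. It includes problems for which the algorithm has no equilibrium (Example 3). Such problems satisfy the original hypotheses, but the equilibrium argument that ends the original proof does not apply to them.

In (DCOC), the gain condition $\alpha_i>1/m_i$ and the step-size bounds appear in the proofs, whereas we put them in the statements. For set constraints we recover the full original range except its endpoint, where convergence can fail (Example 1). For general constraints the printed bound permits divergence (Example 2), and our condition covers its corrected form.

## 2 BACKGROUND AND PROBLEM STATEMENT

There are $n\ge2$ agents. Agent $i$ has a state $x_i\in\mathbb R^p$, a cost $f_i:\mathbb R^p\to\mathbb R$ and a closed convex set $\Omega_i\subseteq\mathbb R^p$. We put $f=\sum_i f_i$. Symbols such as $x,\mu,z$ denote the stacks of the corresponding local vectors. Norms are Euclidean for vectors and spectral for matrices.

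### 2.1 GRAPH THEORY

Given weights $a_{ij}\ge0$, the Laplacian acts on stacked vectors by $(Lu)_i=\sum_j a_{ij}(u_i-u_j)$.

**Assumption 2.1** *The digraph is strongly connected, and $\sum_j a_{ij}=\sum_j a_{ji}$ for every $i$.*

Let $\Pi$ be the orthogonal projection that subtracts the mean of the $n$ blocks. Let $\lambda$ be the smallest positive eigenvalue of $(L+L^T)/2$. Assumption 2.1 gives
$$\sum_i(Lu)_i=0,\qquad u^TLu=\tfrac12\sum_{i,j}a_{ij}\|u_i-u_j\|^2\ge\lambda\|\Pi u\|^2 .$$
Thus $Lu=0$ exactly when all blocks of $u$ agree. Since $L=L\Pi$, we also have
$$u^TLu\ge\kappa^{-1}\|Lu\|^2,\qquad \kappa:=\|L\|^2/\lambda. \tag{1}$$

### 2.2 CONVEX FUNCTION ANALYSIS

For $0\le\sigma\le\Lambda$, say that a differentiable function $\phi$ has *curvature in $[\sigma,\Lambda]$* if $\phi-\frac\sigma2\|\cdot\|^2$ and $\frac\Lambda2\|\cdot\|^2-\phi$ are convex. Equivalently, $\phi$ is $\sigma$-strongly convex with $\Lambda$-Lipschitz gradient (Nesterov, 2004, Section 2.1). We write
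$$\phi[x](u)=\phi(x)+\nabla\phi(x)^T(u-x)$$
for the tangent of $\phi$ at $x$. It satisfies $\phi[x](u)\le\phi(u)-\frac\sigma2\|u-x\|^2$.

**Assumption 2.2** *Each $f_i$ has curvature in $[m_i,M_i]$, with $m_i>0$.*

For a projection gain $\alpha_i>1/m_i$, put
$$\sigma_i=m_i-1/\alpha_i>0,\qquad \ell_i=M_i-1/\alpha_i .$$

### 2.3 CONVEX SET ANALYSIS

The projection $\mu=P_\Omega(s)$ onto a nonempty closed convex set satisfies $(u-\mu)^T(\mu-s)\ge0$ for all $u\in\Omega$. Hence
$$\|u-s\|^2\ge\|\mu-s\|^2+\|u-\mu\|^2\qquad(u\in\Omega). \tag{2}$$

## 3 OPTIMAL CONSENSUS WITH SET CONSTRAINTS

### 3.1 PROBLEM STATEMENT

The first problem is to minimize $f$ over $\bigcap_i\Omega_i$. If this set is nonempty, strong convexity gives a unique minimizer $x^*$.

### 3.2 ALGORITHM AND CONVERGENCE

We usually omit the time $k$, and a superscript $+$ means time $k+1$. From an arbitrary $x(0)$ and $w(0)=0$, the algorithm is
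$$
\begin{aligned}
\mu_i&=P_{\Omega_i}\big(x_i-\alpha_i(\nabla f_i(x_i)+(Lx)_i+w_i)\big),\\
x_i^+&=x_i+T(\mu_i-x_i),\qquad w_i^+=w_i+T(Lx)_i .
\end{aligned}\tag{3}
$$
Displays (5) and (12) of (DCOC) each contain a sign misprint. Throughout, we use the signs on which its analysis is based, namely those of its equations (8), (13) and (15).

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, let $\bigcap_i\Omega_i\neq\emptyset$, and suppose that for all $i$*
$$\alpha_i>\frac1{m_i},\qquad 0<T<\min\Big\{\frac{\sigma_i}{\ell_i-\sigma_i/2+\alpha_i\ell_i^2},\ \frac1{\alpha_i\kappa}\Big\}. \tag{4}$$
*Then the iterates of (3) satisfy $x_i(k)\to x^*$ for all $i$, and*
$$\frac1k\sum_{t<k}\big(\|\mu(t)-x(t)\|^2+\|L\mu(t)\|^2\big)=O(1/k).$$

*Proof:* See Appendix A.1. ∎

The step-size bound in (4) is bound (30) of (DCOC), with strict inequality.

## 4 OPTIMAL CONSENSUS WITH GENERAL CONSTRAINTS

### 4.1 PROBLEM STATEMENT

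The general problem is
$$\min f(v)\quad\text{s.t.}\quad v\in\Omega_i,\quad g_i(v)\le0,\quad A_iv=b_i,\qquad i=1,\dots,n, \tag{5}$$
where $g_i$ has finitely many components $g_{il}$. Inequalities and maxima of vectors are taken componentwise.

**Assumption 4.1** *Problem (5) is feasible, and each $g_{il}$ is convex with $M_{il}$-Lipschitz gradient.*

The unique minimizer is again denoted by $x^*$.

### 4.2 ALGORITHM AND CONVERGENCE

Fix gains $\alpha_{\gamma i},\alpha_{\nu i}>0$. Start from $w(0)=0$, $\gamma(0)\ge0$ and arbitrary $x(0),\nu(0)$. With $J_i$ the Jacobian of $g_i$ at $x_i$, agent $i$ computes
$$
\begin{aligned}
z_i&=w_i+(Lx)_i+A_i^T\nu_i+\alpha_{\nu i}A_i^T(A_ix_i-b_i),\\
\mu_i&=P_{\Omega_i}(s_i),\qquad s_i=x_i-\alpha_i\big(\nabla f_i(x_i)+J_i^T\gamma_i+z_i\big),\\
c_i&=g_i(x_i)+J_i(\mu_i-x_i),
\end{aligned}\tag{6}
$$
and updates
$$
\begin{aligned}
x_i^+&=x_i+T(\mu_i-x_i),& \gamma_i^+&=(1-T\alpha_{\gamma i})\gamma_i+T\alpha_{\gamma i}\max\{0,\gamma_i+c_i\},\\
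w_i^+&=w_i+T(Lx)_i,& \nu_i^+&=\nu_i+T\alpha_{\nu i}(A_ix_i-b_i).
\end{aligned}\tag{7}
$$
This is algorithm (12)–(13) of (DCOC). The next hypothesis is its Assumption 4.3.

**Assumption 4.2** *For all $i,l,k$, we have $\gamma_{il}(k)\le\bar\gamma_{il}$ and $\|\nabla g_{il}(x_i(k))\|\le\bar g_{il}$.*

*Step size:* Define
$$B_i=\sum_l\bar\gamma_{il}M_{il},\qquad \Lambda_i=\ell_i+B_i,\qquad G_i^2=\sum_l\bar g_{il}^2,\qquad
\rho_i=\begin{cases}\sigma_i-T\sigma_i/2,&T\le1,\\ \sigma_i-T\Lambda_i/2,&T>1.\end{cases}$$
We require $T\alpha_{\gamma i}\le1$ and $\rho_i>0$ for all $i$, and
$$\theta:=\max_i\frac{T\alpha_i}{2}\Big(\frac{\Lambda_i^2}{\rho_i}+\alpha_{\gamma i}G_i^2+\alpha_{\nu i}\|A_i\|^2+\kappa\Big)<1. \tag{8}$$
Call such a $T>0$ *admissible*. For given constants, every sufficiently small $T$ is admissible. The condition $T\alpha_{\gamma i}\le1$ keeps $\gamma(k)\ge0$, a property that the original proof also uses.

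*Residuals:* Put
$$d_i=\mu_i-x_i,\qquad \delta_i=\max\{c_i,-\gamma_i\},\qquad r_i=A_i\mu_i-b_i,$$
$$E_i=\rho_i\|d_i\|^2+\alpha_{\gamma i}\|\delta_i\|^2+\alpha_{\nu i}\|r_i\|^2+\kappa^{-1}\|(L\mu)_i\|^2,\qquad E=\sum_iE_i .$$
In these terms, (6) and (7) give
$$x_i^+-x_i=Td_i,\qquad \gamma_i^+-\gamma_i=T\alpha_{\gamma i}\delta_i,\qquad z_i^+-z_i=T\big((L\mu)_i+\alpha_{\nu i}A_i^Tr_i\big). \tag{9}$$

**Theorem 4.3** *Let Assumptions 2.1, 2.2, 4.1 and 4.2 hold, let $\alpha_i>1/m_i$ for all $i$, and let $T$ be admissible. Then the iterates of (6)–(7) satisfy $x_i(k)\to x^*$ for all $i$, and $\sum_{k}E(k)<\infty$. In particular, $\frac1k\sum_{t<k}E(t)=O(1/k)$.*

*Proof:* See Appendix A.2. ∎

The residuals listed in (DCOC) are $d$, $r$, $\Pi\mu$, $\Pi x$, $x^+-x$ and $\gamma^+-\gamma$. Each has squared norm $O(E)$, by (9) and the bounds $\|\Pi\mu\|\le\|L\mu\|/\lambda$ and $\|\Pi x\|\le\|\Pi\mu\|+\|d\|$. The rate therefore holds for all of them.

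*Comparison of step sizes:* Suppose that $T\le\min\{1,1/\alpha_{\gamma i}\}$ and
$$T\le\min\Big\{\frac{\sigma_i}{\sigma_i/2+2\alpha_i\ell_i^2+4\alpha_iB_i^2},\ \frac1{8\alpha_i\alpha_{\gamma i}G_i^2},\ \frac1{2\alpha_i\alpha_{\nu i}\|A_i\|^2},\ \frac1{2\alpha_i\kappa}\Big\}$$
for all $i$. Then $\rho_i\ge T\alpha_i(2\ell_i^2+4B_i^2)\ge\frac43T\alpha_i\Lambda_i^2$. Hence $\theta\le\frac12(\frac34+\frac18+\frac12+\frac12)<1$, and $T$ is admissible. These four entries are at least as large as those of bound (42) in (DCOC), once two slips there are repaired: a factor $\alpha_i$ is lost between its (34) and (35), and a spurious factor $\alpha_{\gamma i}$ enters in its (17).

The following complement is not needed for either theorem.

**Proposition 4.4** *Let Assumptions 2.1, 2.2 and 4.1 hold, and suppose that some feasible $\bar v$ has $g_{il}(\bar v)<0$ for all $i,l$. Fix the initial data and the gains, with $\alpha_i>1/m_i$. Then there are constants $\bar\gamma_{il},\bar g_{il}$ and $T_0>0$ such that every $T\in(0,T_0]$ is admissible and produces iterates satisfying Assumption 4.2.*

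*Proof:* See Appendix A.3. ∎

## 5 NUMERICAL EXAMPLES

The examples use two agents and are computed exactly.

**Example 1 (the inequality in (4) must be strict).** Take $\Omega_i=\mathbb R$, $f_i(v)=\frac54v^2$, $\alpha_i=1$ and $a_{12}=a_{21}=1$. Both entries of the minimum in (4) equal $\frac12$. For $T=\frac12$ and $x(0)=(1,-1)$, iteration (3) gives
$$x_1(k)=\tfrac87(-1)^k-\tfrac17\big(\tfrac34\big)^k,$$
which does not converge.

**Example 2 (the factor $\alpha_i$ is needed).** Take $\Omega_i=\mathbb R$, $f_i(v)=v^2/100$, $A_i=1$, $b_i=0$ and no inequality constraints. Let $\alpha_i=100$, $\alpha_{\nu i}=1$ and $a_{12}=a_{21}=1/200$. Bound (42) of (DCOC), as printed, allows every $T\le\frac25$. For $T=\frac14$, $x_i(0)=1$ and $\nu_i(0)=0$, both agents follow
$$\begin{pmatrix}x_i^+\\ z_i^+\end{pmatrix}=\begin{pmatrix}1/2&-25\\-1/4&-24\end{pmatrix}\begin{pmatrix}x_i\\ z_i\end{pmatrix}.$$
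One eigenvalue is below $-24$ and the other lies in $(0,1)$. Neither the initial vector $(1,1)$ nor $(0,1)$ is an eigenvector, so $|x_i(k)|\to\infty$.

**Example 3 (convergence without an equilibrium).** We use the classical configuration of tangent discs (Han, 1988). Let $\Omega_1,\Omega_2$ be the closed unit discs centered at $(\pm1,0)$, and let $f_i(v)=\frac12\|v-(0,1)\|^2$. Iteration (3) preserves $w_1+w_2=0$. An equilibrium with this property would have $x_1=x_2=0$, with both vectors $(0,1)-w_i$ normal to the discs and hence horizontal. This is impossible, since their sum is $(0,2)$. Under (4), Theorem 3.1 still gives $x_i(k)\to0$.

## 6 CONCLUSION

Under the stated assumptions on the graph, costs, constraints, gains and step size, both algorithms raise a lower bound on the optimal cost at every step. The increments of this bound control the residuals, and its gap to the optimal cost controls the distance of the states from the minimizer. These two facts lead to the ergodic rate and to convergence.

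## REFERENCES

(DCOC) *Distributed Constrained Optimal Consensus Under a Directed Graph.* Manuscript.

F. Bach. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25, 2015. arXiv:1211.6302.

J. P. Boyle and R. L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statistics 37. Springer, 1986.

M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 53, 1992.

S.-P. Han. A successive projection method. *Mathematical Programming*, 40, 1988.

S. S. Kia, J. Cortés, and S. Martínez. Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica*, 55, 2015.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

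C. H. J. Pang. Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting. arXiv:1804.11223, 2018.

P. Patrinos and A. Bemporad. Proximal Newton methods for convex composite optimization. In *IEEE Conference on Decision and Control*, 2013.

Y. Zhu, W. Yu, G. Wen, G. Chen, and W. Ren. Continuous-time distributed subgradient algorithm for convex optimization with general constraints. *IEEE Transactions on Automatic Control*, 64, 2019.

## A APPENDIX

### A.1 PROOF OF THEOREM 3.1

We apply Theorem 4.3 with no equality or inequality constraints. Then $\Lambda_i=\ell_i$ and $G_i=\|A_i\|=0$, and the unused gain $\alpha_{\gamma i}$ can be set to $1/T$. Since $\sigma_i\le\ell_i$, condition (4) gives
$$\rho_i\ge\sigma_i-T(\ell_i-\sigma_i/2)>T\alpha_i\ell_i^2\qquad\text{and}\qquad T\alpha_i\kappa<1 .$$
Hence $T$ is admissible. ∎

### A.2 PROOF OF THEOREM 4.3

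At each time $k$, define
$$\phi_i(v)=f_i(v)+\gamma_i^Tg_i(v)-\frac{\|v\|^2}{2\alpha_i},\qquad
Q(u)=\sum_i\Big(\phi_i[x_i](u_i)+\frac{\|u_i\|^2}{2\alpha_i}+z_i^T(u_i-x^*)\Big).$$
Because $0\le\gamma_{il}\le\bar\gamma_{il}$, the function $\phi_i$ has curvature in $[\sigma_i,\Lambda_i]$. Up to an additive constant, $Q(u)$ equals $\sum_i\|u_i-s_i\|^2/(2\alpha_i)$. Thus, with $q:=Q(\mu)$, inequality (2) gives
$$Q(u)\ge q+\sum_i\frac{\|u_i-\mu_i\|^2}{2\alpha_i}\qquad\text{for }u\in\Omega_1\times\dots\times\Omega_n. \tag{10}$$

**Step 1: $q$ is a lower bound.** By (10), the strong convexity of $\phi_i$, and $\gamma_i^Tg_i(x^*)\le0$,
$$q\le Q(x^*,\dots,x^*)\le f(x^*)-\sum_i\frac{\sigma_i}2\|x_i-x^*\|^2. \tag{11}$$

**Step 2: $q$ increases.** By (9), $\phi_i^+=\phi_i+T\alpha_{\gamma i}\delta_i^Tg_i$. Hence $D=Q^+-Q$ is the affine function
$$D(u)=\sum_i\Big(\big(\phi_i^+[x_i^+]-\phi_i^+[x_i]\big)(u_i)+T\alpha_{\gamma i}\delta_i^T\big(g_i(x_i)+J_i(u_i-x_i)\big)+(z_i^+-z_i)^T(u_i-x^*)\Big).$$

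*Its value at $\mu$.* We bound the three terms in turn.

- Put $\psi(t)=\phi_i^+(x_i+td_i)$. Then $\psi'$ is Lipschitz, and $\sigma_i\|d_i\|^2\le\psi''\le\Lambda_i\|d_i\|^2$ almost everywhere. Since $\phi_i^+[x_i+td_i](\mu_i)=\psi(t)+(1-t)\psi'(t)$, the first term equals $\int_0^T(1-t)\psi''(t)\,dt\ge T\rho_i\|d_i\|^2$.
- The second term is $T\alpha_{\gamma i}\delta_i^Tc_i\ge T\alpha_{\gamma i}\|\delta_i\|^2$, because each component has either $\delta_{il}=c_{il}$ or $c_{il}<\delta_{il}\le0$.
- By (9), $\sum_i(L\mu)_i=0$ and $A_ix^*=b_i$, the third terms sum to $T\mu^TL\mu+T\sum_i\alpha_{\nu i}\|r_i\|^2$.

Together with (1), these give $D(\mu)\ge TE$.

*Its slope.* The gradient of $D$ with respect to $u_i$ is
$$e_i=\nabla\phi_i^+(x_i^+)-\nabla\phi_i^+(x_i)+T\alpha_{\gamma i}J_i^T\delta_i+z_i^+-z_i .$$
By (9),
$$\|e_i\|\le T\big(\Lambda_i\|d_i\|+\alpha_{\gamma i}G_i\|\delta_i\|+\alpha_{\nu i}\|A_i\|\|r_i\|+\|(L\mu)_i\|\big).$$
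The Cauchy–Schwarz inequality and (8) then give $\frac{\alpha_i}2\|e_i\|^2\le\theta TE_i$.

Now write $q^+=Q(\mu^+)+D(\mu^+)$, apply (10), and complete the square:
$$
\begin{aligned}
q^+&\ge q+D(\mu)+\sum_i\Big(\frac{\|\mu_i^+-\mu_i\|^2}{2\alpha_i}+e_i^T(\mu_i^+-\mu_i)\Big)\\
&\ge q+D(\mu)-\sum_i\frac{\alpha_i}2\|e_i\|^2\ \ge\ q+(1-\theta)TE .
\end{aligned}\tag{12}
$$
Summing over time and using (11) proves the rate:
$$\sum_{k\ge0}E(k)\le\frac{f(x^*)-q(0)}{(1-\theta)T}. \tag{13}$$

**Step 3: $q$ tends to $f(x^*)$.** Let $S$ be the kernel of the linear map $u\mapsto(Lu,A_1u_1,\dots,A_nu_n)$. It consists of the vectors $(v,\dots,v)$ with $A_iv=0$ for all $i$. The map sends $\tilde\mu=\mu-(x^*,\dots,x^*)$ to $(L\mu,r)$, so $\operatorname{dist}(\tilde\mu,S)=O(\sqrt E)$.

Since $\sum_i(Lx)_i=0$ and therefore $\sum_iw_i=0$, formula (6) shows that $z\perp S$. Also, (9), Cauchy–Schwarz and (13) give
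$$\|z(k)\|\le\|z(0)\|+O\Big(\sum_{t<k}\sqrt{E(t)}\Big)=O(\sqrt k).$$
Consequently $|z(k)^T\tilde\mu(k)|=O\big(\sqrt{kE(k)}\big)$.

As $E$ is summable, $kE(k)\to0$ along a subsequence. The states are bounded by (11) and (12), and $\gamma$ is bounded by assumption, so we may take $x$ and $\gamma$ to converge along this subsequence. Since $d,L\mu,r\to0$, all $x_i$ and $\mu_i$ have a common limit $\hat x$, with $\hat x\in\Omega_i$ and $A_i\hat x=b_i$. Since $\delta_i\to0$, the limit $\hat\gamma_i$ of $\gamma_i$ satisfies $\max\{g_i(\hat x),-\hat\gamma_i\}=0$. Hence $\hat x$ is feasible and $\hat\gamma_i^Tg_i(\hat x)=0$. Along the subsequence, therefore,
$$q=\sum_i\Big(f_i(x_i)+\nabla f_i(x_i)^Td_i+\frac{\|d_i\|^2}{2\alpha_i}+\gamma_i^Tc_i\Big)+z^T\tilde\mu\ \longrightarrow\ f(\hat x)\ge f(x^*).$$
The whole sequence $q(k)$ is nondecreasing and at most $f(x^*)$, so it tends to $f(x^*)$. By (11), $x_i(k)\to x^*$ for every $i$. ∎

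### A.3 PROOF OF PROPOSITION 4.4

Let $T\le\min_i1/\alpha_{\gamma i}$, so that $\gamma(k)\ge0$ for all $k$. Repeat Step 1 at $(\bar v,\dots,\bar v)$, using $z\perp S$ and keeping all terms. This needs no upper bound on $\gamma$, and gives
$$\sum_i\Big(\frac{\sigma_i}2\|x_i-\bar v\|^2+\frac{\|\mu_i-\bar v\|^2}{2\alpha_i}+\sum_l\gamma_{il}\,|g_{il}(\bar v)|\Big)\le f(\bar v)-q .$$
The value $q(0)$ does not depend on $T$. Thus, whenever $q(k)\ge q(0)$, the vectors $x(k),\mu(k),\gamma(k)$ satisfy bounds independent of $k$ and $T$. By (7), so does $\gamma(k+1)$.

Choose $\bar\gamma_{il}$ to bound $\gamma_{il}(k)$ and $\gamma_{il}(k+1)$ at all such times, and $\bar g_{il}$ to bound $\|\nabla g_{il}(x_i(k))\|$. Then choose $T_0>0$ so that every $T\in(0,T_0]$ is admissible for these constants. Step 2 at time $k$ uses only the bounds on $\gamma(k+1)$ and $\nabla g_{il}(x_i(k))$. Hence $q(k)\ge q(0)$ implies $q(k+1)\ge q(k)\ge q(0)$. By induction, the bounds hold at all times. ∎
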